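\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Locality-Sensitive Hashing with Few Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperplane hashing, cross-polytope hashing and hyperplane partition trees all have convex polyhedral buckets. We show that the number of facets of a bucket limits the sensitivity, no matter how many buckets there are. Suppose that each bucket has at most $F$ facets and that far points collide with probability at most $e^{-L}\le 1/2$, where $L=o(d)$. Then the exponent for approximation factor $c$ exceeds the optimal value $\rho_*$ by at least $\Omega\big((1-\rho_*)/(\Lambda+c\sqrt\Lambda)\big)-o(1)$, where $\Lambda=\ln(e+F/L)$. This holds in $\RR^d$, and on the sphere for facets through the origin and far distance at most $\sqrt2$. In this range of $L$, the best Euclidean exponent with $F$ facets is therefore $\Theta\big(1/c^2+1/(c\sqrt{\ln F})\big)$. For fixed distances and large enough dimension, cross-polytope hashing has the best rate of convergence for its number of facets, up to a factor $\OO(\ln\ln F)$.

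The method also applies to trees fitted to the data. For every fixed $c>1$, on random instances of dimension $n^{o(1)}$, every forest of binary hyperplane trees of depth $\OO(\ln n)$ searched without backtracking is polynomially slower than cross-polytope hashing. For large $c$ its exponent is $\Omega(1/c)$, against $1/(2c^2-1)$.
\end{abstract}

\section{Introduction}

In the \textbf{$(R,c)$-near neighbor problem} we preprocess $n$ points so that, given a query within distance $R$ of one of them, we can quickly return a point within distance $cR$. The standard tool in high dimension is \textbf{locality-sensitive hashing} (LSH) \cite{IM98}.

\begin{definition}
A distribution $\mathcal H$ over hash functions is \textbf{$(R,cR,p_1,p_2)$-sensitive} if points at distance at most $R$ collide with probability at least $p_1$, and points at distance at least $cR$ collide with probability at most $p_2$. Its exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$.
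\end{definition}

A family with exponent $\rho$ answers queries with about $n^\rho$ hash evaluations. The benchmark exponents are
\begin{equation}\label{rhostar}
\rho_*=\frac1{c^2}\quad\text{in }\RR^d,\qquad\qquad
\rho_*=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}\quad\text{on }S^{d-1}.
\end{equation}
The first is approached by ball carving \cite{AI06}. The second is approached by \emph{cross-polytope LSH} \cite{TT07,AILRS15}, which multiplies $x$ by a $T\times d$ Gaussian matrix and returns the position and sign of the coordinate of largest absolute value.

\begin{proposition}[Theorem 1 in \cite{AILRS15}]\label{cp}
Under cross-polytope LSH, unit vectors at distance $0<R<2$ collide with probability $p$ satisfying
$\ln(1/p)=\frac{R^2}{4-R^2}\ln T+\OO_R(\ln\ln T)$.
\end{proposition}

The convergence is slow: this estimate needs $T$ exponential in $1/\epsilon$ to bring $\rho$ within $\epsilon$ of $\rho_*$. Kennedy and Ward \cite{KW17} gave a variant with $T=d$ that avoids the dense $d\times d$ matrix and keeps the limiting exponent. They then asked for the fastest hash family with a prescribed rate of convergence, where $R$ may depend on $d$.

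A lower bound in \cite{AILRS15} shows that, when $cR=\sqrt2$, a good family needs many buckets. This says little about time, because $k$ inner products can select one of $2^k$ buckets. For example, it leaves open whether a balanced tree of well-chosen hyperplanes can have exponent $\rho_*+o(1)$. Such a tree would spend one inner product per output bit, and the $k$-d trees, random projection trees and PCA trees used in practice have this form.

\subsection{Our Contributions}

We measure a hash function by the complexity of a single bucket.

\begin{definition}
An \textbf{$F$-polyhedron} is an intersection of at most $F$ closed half-spaces of $\RR^d$. A family on $\RR^d$ is an \textbf{$F$-facet family} if each of its functions has countably many buckets, and each bucket is an $F$-polyhedron up to boundary points. A family on $S^{d-1}$ is an $F$-facet family if the cones over its buckets have this property.
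\end{definition}

Consider a hash function that works in rounds. Each round evaluates some linear forms, which may depend on earlier outcomes, and appends the index of the largest to the hash value. In $\RR^d$ the forms may be affine. If at most $F$ forms are evaluated on any input, the buckets have at most $F$ facets. This describes hyperplane LSH \cite{Cha02}, cross-polytope LSH, the schemes of \cite{KW17}, Voronoi hashing with an explicit list of centers, hyperplane trees, and concatenations of all of these.

\subsubsection{The rate of convergence for a given number of facets}

Theorem \ref{main} bounds $\rho-\rho_*$ from below in terms of $F/\ln(1/p_2)$, uniformly in $R$. This ratio is unchanged by concatenation. For fixed $c$, error $\epsilon$ requires it to be $\exp(\Omega(1/\epsilon))$, provided $p_2\le1/2$ and $\ln(d/p_2)\le\epsilon^2d$. For fixed $R$ and $c$ with $cR\le\sqrt2$, this answers the question of Kennedy and Ward for the round-based functions above, with cost measured in linear forms, up to a factor $\ln(1/\epsilon)$ in the exponent. For large $c$ we obtain the best exponent up to a constant factor. Table \ref{tab} summarizes the bounds.

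\begin{table}[h]
\centering
\caption{$F$-facet families with $p_2\le1/2$ and $\ln(1/p_2)=o(d)$, as $d\to\infty$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{||c|c|c||}
\hline
Setting & Lower bound (Theorem \ref{main}) & Upper bound\\
\hline
Sphere, fixed $R,c$, $cR\le\sqrt2$ & $\rho_*+\Omega\big(\frac1{\ln F}\big)$ & $\rho_*+\OO\big(\frac{\ln\ln F}{\ln F}\big)$, Proposition \ref{cp}\\
\hline
Sphere, $cR=\sqrt2$, all $c$ & $\Omega\big(\frac1{c^2}+\frac1{c\sqrt{\ln F}}\big)$ & same order, Theorem \ref{upper}\\
\hline
$\RR^d$, all $c$ & $\Omega\big(\frac1{c^2}+\frac1{c\sqrt{\ln F}}\big)$ & same order, Theorem \ref{upper}\\
\hline
\end{tabular}
\end{table}

These are not time lower bounds for arbitrary algorithms. They do not restrict nonconvex buckets, or convex buckets whose exponentially many facets are handled implicitly.

\subsubsection{Partition trees that depend on the data}

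In practice, trees are fitted to the data set. Theorem \ref{forest} allows them to depend on it in any way. On random instances, where cross-polytope LSH needs $n^{1/(2c^2-1)+o(1)}$ work, forests of logarithmic depth searched without backtracking have a strictly larger exponent for every $c>1$. Their exponent is $\Omega(1/c)$ even if queries near a cut may descend to both sides. Up to a constant factor, this is the exponent of plain hyperplane LSH.

\subsection{Related work}

Lower bounds for LSH begin with \cite{MNP07}. The bound $1/c^2$ is due to \cite{OWZ14}, and it also requires that $p_2$ not be exponentially small in $d$. The bound $1/(2c^2-1)$ for data-dependent hashing of limited description size is in \cite{AR16}, and time--space tradeoffs are in \cite{ALRW17}. None of these bounds depends on the shape of a bucket, so none separates trees from optimal hashing. The closest result to ours is the bound in terms of the number of buckets in \cite{AILRS15}. Particular polyhedral families are analyzed in \cite{CDGG18,Laa17,Laa20}. Spill trees appear in \cite{LMGY04}, and upper bounds for them and for random projection trees in \cite{DS13}.

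Our main tool is an inequality for Gaussian packings of polyhedra, Theorem \ref{packing}. Its proof borrows several ideas. The interpolation follows Gross's proof of hypercontractivity \cite{Gro75}. Lemma \ref{transport} is the transport argument of \cite{OV00,CE02}. Controlling a measure through the width of its set of gradients comes from \cite{Eld18,EL20}. Lemma \ref{gradient} uses Maurey's sampling method \cite{Pis81}, and Lemma \ref{flat} is a version for subspaces of a standard consequence of \v Sid\'ak's inequality \cite{Sid67}. Lemma \ref{logconvex} adapts the log-convexity method of \cite{OWZ14} to the sphere. A factor like $\sqrt{\ln(F/L)}$ is familiar from volume estimates for polytopes with few facets \cite{CP88}, with the dimension in place of $L$.

\section{Notation}

We write $\gamma$ for the standard Gaussian measure on $\RR^d$ and $|\cdot|$ for the Euclidean norm. The letters $a$ and $C$ denote positive absolute constants, which we do not optimize. We always take $F\ge2$. For standard Gaussian vectors $X,Y$ with coordinatewise correlation $\alpha$, put
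\[
S_\alpha(K)=\Pr[X\in K,\ Y\in K].
\]
By the Hermite expansion, $S_\alpha(K)$ is a power series in $\alpha$ with nonnegative coefficients. Distance $r$ on the sphere corresponds to $\alpha=1-r^2/2$, and we set
\[
\kappa(r)=\frac{r^2}{4-r^2}=\frac{1-\alpha}{1+\alpha}.
\]
Thus $\rho_*=\kappa(R)/\kappa(cR)$ on the sphere. A \emph{packing} is a countable collection of polyhedra with disjoint interiors. Polyhedra of measure zero contribute to none of our Gaussian sums and are ignored there. The vector $Z$ is standard Gaussian and independent of everything else.

We use two forms of Gaussian hypercontractivity; see \cite[Chapters 10 and 11]{OD14} and \cite{Bor82}. If $\gamma(E)=e^{-u^2}$, $\gamma(K)\le e^{-v^2}$, $0\le\alpha<1$ and $0\le\alpha u\le v\le u$, then
\begin{equation}\label{hyper}
\Pr[X\in E,\ Y\in K]\le\exp\Big(-u^2-\frac{(v-\alpha u)^2}{1-\alpha^2}\Big).
\end{equation}
In particular $S_\alpha(K)\le\gamma(K)^{2/(1+\alpha)}$. For $-1<\alpha\le0$ the last inequality is reversed.

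\section{Main Results}

\begin{theorem}\label{main}
Let $\mathcal H$ be an $(R,cR,p_1,p_2)$-sensitive $F$-facet family with $c>1$ and $0<p_2\le1/2$, either on $\RR^d$, or on $S^{d-1}$ with $cR\le\sqrt2$. Put $L=\ln(1/p_2)$ and $\Lambda=\ln(e+F/L)$, and let $\rho_*$ be as in \eqref{rhostar}. Then
\[
\rho\ \ge\ \rho_*+\frac{a\,(1-\rho_*)}{\Lambda+c\sqrt\Lambda}-C\sqrt{\frac{L+\ln d}{d}}.
\]
\end{theorem}

Standard constructions show that the dependence on $c$ is correct.

\begin{theorem}\label{upper}
For all $F\ge2$, $c>1$ and $d$, there are $F$-facet families with
\[
\rho\le C\Big(\frac1{c^2}+\frac1{c\sqrt{\ln F}}\Big)
\]
(i) on $S^{d-1}$ with $cR=\sqrt2$, and (ii) on $\RR^d$ with any $R$. In both cases $p_2\le1/2$, and $p_2$ does not depend on $d$.
\end{theorem}

\begin{corollary}
Consider families as in Theorem \ref{main}.\\
(i) Fix $c>1$. If $\epsilon$ is small enough, $\rho\le\rho_*+\epsilon$ and $L+\ln d\le\epsilon^2d$, then $F\ge L\exp(\Omega_c(1/\epsilon))$.\\
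(ii) Fix $F$ and $c$, and let $d\to\infty$ with $L=o(d)$. The best exponent in $\RR^d$, or on the sphere with $cR=\sqrt2$, is $\Theta\big(1/c^2+1/(c\sqrt{\ln F})\big)$, with absolute implied constants.
\end{corollary}

Part (i) follows from $\Lambda+c\sqrt\Lambda\le(1+c)\Lambda$. For part (ii), note that $\Lambda=\OO(\ln F)$ and $1/(2c^2)\le\rho_*\le1/c^2$. If $c\ge2\sqrt\Lambda$, the second term of Theorem \ref{main} is $\Omega(1/(c\sqrt\Lambda))$. Otherwise the first term is.

We turn to data-dependent trees. The \textbf{random instance} has independent data points $x_1,\dots,x_n\sim\gamma$. Its planted query is $\alpha x_i+\sqrt{1-\alpha^2}\,Z$, where $i$ is uniform and $\alpha=1-1/c^2$. When $d=\omega(\ln n)$, scaling by $d^{-1/2}$ gives the usual instance with $cR=\sqrt2$, up to factors $1+o(1)$.

An \textbf{$F$-tree} has depth at most $F$ and at most $F$ children per node. Each node $v$ has a cell $K_v$ and a query region $Q_v$, each an intersection of at most $F$ open or closed half-spaces. At the root both are $\RR^d$. The cells of the children of $v$ partition $K_v$, and their query regions lie in $Q_v$. A query visits every node whose query region contains it, and scans the data points in the cells of the leaves it visits. The search is \textbf{plain} if $Q_v=K_v$ for all $v$. Overlapping query regions model a search that follows both sides of a nearby cut. A binary hyperplane tree of depth $F$ is an $F$-tree.

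The \textbf{work} of a forest is the expected total number of nodes visited and points scanned by an independent query drawn from $\gamma$. This is at most the worst-case cost of a query. The forest \textbf{succeeds} if the planted query scans $x_i$.

\begin{theorem}\label{forest}
Each of the following holds with probability $1-o(1)$ over the data as $n\to\infty$, simultaneously for all forests of $F$-trees whose success probability on that data is at least $1/2$.\\
(i) If $d,F\le n^{1/20}$, the work is at least $\frac16\,n^{a/(c\sqrt\Lambda)}$, where $\Lambda=\ln(e+F/\ln n)$.\\
(ii) Fix $c>1$ and $A>0$. If $d=n^{o(1)}$, $F\le A\ln n$ and the search is plain, the work is at least $n^{1/(2c^2-1)+\epsilon}$ for some $\epsilon=\epsilon(c,A)>0$.
\end{theorem}

All of the lower bounds rest on the following inequality.

\begin{theorem}\label{packing}
Let $\KK$ be a packing of $F$-polyhedra, each of Gaussian measure at most $m$. Let $\lambda\ge3$ and $D=3Fe^{-\lambda^2/6}$. Then for $0\le\alpha<1$,
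\[
\sum_{K\in\KK}S_\alpha(K)\ \le\ \big(e^Dm\big)^{\sqrt{1-\alpha}/(33\lambda)}.
\]
\end{theorem}

For arbitrary disjoint sets, hypercontractivity gives an exponent of order $1-\alpha$. The improvement to $\sqrt{1-\alpha}$ cannot come from comparing $S_\alpha(K)$ with $\gamma(K)$ one cell at a time, since a distant half-space has one facet and is extremal for hypercontractivity. We show instead that a stable polyhedron with few facets gains measure when the variance of the Gaussian changes slightly. Disjoint cells cannot all gain, because their total measure is at most $1$ at every variance.

The next three subsections give the main arguments. Every deferred step is proved in the appendix, as is Theorem \ref{upper}.

\subsection{Theorem \ref{packing} Proof Outline}

Fix an $F$-polyhedron $K$ with outward unit facet normals $\nu_f$. For a set $J$ of facets, let $P_J$ be the orthogonal projection onto the span of their normals. Define the closed convex set
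\[
\CC_\lambda=\{u\in\RR^d:\ |P_Ju|^2\le\lambda^2|J|\ \text{ for all }J\}.
\]
Although it has exponentially many constraints, its measure is about what one expects from $F$ slabs.

\begin{lemma}\label{flat}
For $\lambda\ge3$ we have $\gamma(\CC_\lambda)\ge\exp(-3Fe^{-\lambda^2/6})$.
\end{lemma}

The second lemma is where the polyhedral structure enters.

\begin{lemma}\label{gradient}
Let $\sigma>0$ and $V(x)=-\ln\Pr[x+\sigma Z\in K]$. Then $V$ is smooth and nonnegative, $0\preceq\nabla^2V\preceq\sigma^{-2}I$, and $\sigma^2|\nabla V|^2\le2V$. Moreover, at every point $x$,
\[
\sigma\ip{u}{\nabla V}\le3\lambda\,(V+\sigma^2\Delta V)\qquad\text{for all }u\in\CC_\lambda.
\]
\end{lemma}

\begin{lemma}\label{transport}
Let $U$ be smooth and convex with bounded Hessian, and let $\mu$ be the probability measure proportional to $e^{-U}\gamma$. For every closed convex set $\CC$ of positive measure,
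\[
\EE_\mu\ln\frac{d\mu}{d\gamma}\ \le\ \ln\frac1{\gamma(\CC)}+\EE_\mu\sup_{u\in\CC}\ip{u-x}{\nabla U(x)}.
\]
\end{lemma}

We combine the three lemmas. The Hessian bound in Lemma \ref{gradient} justifies the integrations by parts and differentiations under the integral below. Let $1\le q\le2$ and $\sigma\le\lambda/2$. Let $\mu$ be proportional to $e^{-qV}\gamma$, and put
\[
\ell=-\ln\EE_\gamma e^{-qV},\qquad \bar V=\EE_\mu V,\qquad G=\EE_\mu\ip{x}{\nabla V}.
\]
Integration by parts gives $\sigma^2\EE_\mu\Delta V=\sigma^2G+q\sigma^2\EE_\mu|\nabla V|^2\le\sigma^2G+4\bar V$. Apply Lemma \ref{transport} with $U=qV$ and $\CC=\CC_\lambda$. By Lemmas \ref{flat} and \ref{gradient},
\[
\ell-q\bar V\ \le\ D+\frac{3\lambda q}{\sigma}\,(5\bar V+\sigma^2G)-qG.
\]
Since $q\le2\le\lambda/\sigma$, it follows that
\begin{equation}\label{step}
(1-3\lambda\sigma)\,qG\ \le\ D-\ell+\frac{31\lambda}{\sigma}\bar V.
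\end{equation}

Now fix $0<\sigma\le1$ and put $\eta=\sigma/(32\lambda)\le1/96$. For $0\le t\le1$ define
\[
q(t)=2-t,\qquad s(t)=1+(1-3\lambda\sigma)(e^{\eta t}-1),\qquad V_t(x)=V(s(t)x).
\]
Then $0.9\le s\le32/31$ and $s'/s=\eta(1-3\lambda\sigma/s)$. The function $V_t$ is the potential of Lemma \ref{gradient} for the polyhedron $K/s$ and the noise level $\sigma/s\le\lambda/2$. So \eqref{step} applies to the quantities $\ell(t)$, $\bar V_t$, $G_t$ formed from $V_t$ and $q(t)$, and
\[
\ell'(t)=-\bar V_t+\frac{s'}{s}\,qG_t
\ \le\ -\bar V_t+\eta(D-\ell)+\frac{31s}{32}\bar V_t
\ \le\ \eta(D-\ell).
\]
Hence $\ell(1)\le(1-\delta)\ell(0)+\delta D$, where $\delta=1-e^{-\eta}\ge\sigma/(33\lambda)$. At the endpoints, with $\alpha=1/(1+\sigma^2)$,
\[
e^{-\ell(0)}=S_\alpha\big(K/\sqrt{1+\sigma^2}\big),\qquad e^{-\ell(1)}=\Pr[s(1)X+\sigma Z\in K].
\]
The number $s(1)$ does not depend on $K$, so the probabilities on the right sum to at most $1$ over any packing. Applying this to the packing $\sqrt{1+\sigma^2}\,\KK$ gives
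\[
\sum_{K\in\KK}S_\alpha(K)^{1-\delta}\le e^{\delta D}.
\]
As $S_\alpha(K)\le m$, we obtain $\sum_KS_\alpha(K)\le(e^Dm)^\delta$. The sum is also at most $1$, so $\delta$ may be replaced by any smaller positive number. Since $\sigma\ge\sqrt{1-\alpha}$, this proves the theorem for $\alpha\ge1/2$. For $\alpha<1/2$, use $S_\alpha\le S_{1/2}$ and $\sigma=1$. \hfill$\square$

\subsection{Theorem \ref{main} Proof Outline}

Theorem \ref{packing} improves on hypercontractivity only at very small distances. The next lemma carries the improvement to larger ones.

\begin{lemma}\label{logconvex}
For a convex set $K$ of positive measure, $\ln S_\alpha(K)$ is a convex function of $\kappa=(1-\alpha)/(1+\alpha)$ on $[0,1]$.
\end{lemma}

For a random packing $\KK$ of $F$-polyhedra, define
\[
\psi(r)=-\ln\EE\sum_{K\in\KK}S_{1-r^2/2}(K).
\]
Sums and averages of log-convex functions are log-convex. Thus $\psi$ is a concave function of $\kappa(r)$ for $0\le r\le\sqrt2$.

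\begin{proposition}\label{gauss}
Let $0<R_1<R_2\le\sqrt2$ and $L>0$, and suppose that $L/2\le\psi(R_2)<\infty$. Put $\tau=\kappa(R_1)/\kappa(R_2)$ and $B=800\sqrt{\ln(e+F/L)}$. Then
\[
\frac{\psi(R_1)}{\psi(R_2)}\ \ge\ \tau+\frac{1-\tau}{2B\,(R_2/R_1+2B)}.
\]
\end{proposition}

\noindent\emph{Proof.} Let $\Lambda=\ln(e+F/L)$ and $\lambda=6\sqrt\Lambda$. Then
\begin{equation}\label{Dsmall}
D=3Fe^{-6\Lambda}\le3e^{-5}L\le0.021L.
\end{equation}
Let $0<r<R_2$ and $\beta=1-R_2^2/2$. A Gaussian pair with correlation $1-r^2/2$ can be written as
\[
\big(\sqrt\beta\,Z+\sqrt{1-\beta}\,X',\ \ \sqrt\beta\,Z+\sqrt{1-\beta}\,Y'\big),
\]
where $X',Y'$ have correlation $1-r^2/R_2^2$. Condition on $\KK$ and $Z$. Apply Theorem \ref{packing} to the cells $K'=(K-\sqrt\beta Z)/\sqrt{1-\beta}$, with $m^2=\sum_K\gamma(K')^2$. We have $\EE m^2=e^{-\psi(R_2)}$, so Jensen's inequality and \eqref{Dsmall} give
\begin{equation}\label{linear}
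\psi(r)\ \ge\ \frac{r}{R_2}\cdot\frac{\psi(R_2)/2-D}{33\lambda}\ \ge\ \frac{r}{R_2}\cdot\frac{\psi(R_2)}{B}.
\end{equation}

Consider the excess $\psi(r)/\psi(R_2)-\kappa(r)/\kappa(R_2)$. It is concave in $\kappa(r)$ and vanishes at $r=R_2$. Put $c_0=\max(R_2/R_1,2B)$. By \eqref{linear}, the excess at $r=R_2/c_0\le R_1$ is at least
\[
\frac1{Bc_0}-\frac1{c_0^2}\ \ge\ \frac1{2Bc_0}.
\]
By concavity, the excess at $R_1$ is at least $(1-\tau)/(2Bc_0)$. \hfill$\square$

\medskip
To deduce Theorem \ref{main}, we take $\KK$ to be the buckets of a random hash function and use the concentration of distances between Gaussian pairs. This is done in Section \ref{transfer}.

\subsection{Theorem \ref{forest} Part (i) Proof Outline}\label{foresti}

Given a tree and $0<m<1$, call a node \emph{heavy} if $\gamma(K_v)>m$ and \emph{light} otherwise. The \emph{frontier} consists of the heavy leaves and the light children of heavy nodes. Its cells partition $\RR^d$. Each level has at most $1/m$ heavy nodes, so the frontier has at most $2F^2/m$ nodes. The planted query can scan $x_i$ only if it visits the frontier node whose cell contains $x_i$.

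Intersections of $2F$ half-spaces cut out $n^{\OO(dF)}$ subsets of any $2n$ points. By the Vapnik--Chervonenkis inequality \cite{VC71}, with probability $1-o(1)$ the empirical measure of every such intersection is within $\zeta=\OO(\sqrt{dF\ln n/n})$ of its Gaussian measure. Assume this event. For fixed $Z$, the set $\{x\in K_v:\alpha x+\sqrt{1-\alpha^2}Z\in Q_v\}$ is such an intersection. Take $m=n^{-1/4}$ and average over $Z$. The success probability of any one tree is then at most
\[
\frac{2F^2\zeta}{m}+\sum_v\Pr[X\in K_v,\ Y\in Q_v]
\ \le\ n^{-1/11}+\sum_v\sqrt{S_{\alpha^2}(K_v)\,\gamma(Q_v)}
\]
for large $n$. Here $v$ runs over the frontier, and the second sum comes from Cauchy--Schwarz.

Let $W\ge1$ be the work of the tree, so that $\sum_v\gamma(Q_v)\le W$. Apply Theorem \ref{packing} to the light frontier cells with $\lambda=6\sqrt\Lambda$. By \eqref{Dsmall} with $L=\ln n$, we have $e^Dm\le n^{-0.229}$. Also $\sqrt{1-\alpha^2}\ge1/c$. By Cauchy--Schwarz, the light nodes contribute at most $\sqrt W\,n^{-1/(1800c\sqrt\Lambda)}$.

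A heavy leaf contains at least $n^{3/4}/2$ data points. The query regions of the heavy leaves therefore have total measure at most $2Wn^{-3/4}$, and these leaves contribute at most $(2Wn^{-3/4})^{1/2}$.

Altogether the tree succeeds with probability at most $3Wn^{-1/(1800c\sqrt\Lambda)}$. Summing over the trees of the forest proves part (i). \hfill$\square$

\medskip
Part (ii) needs a frontier much closer to the leaves. It is proved in Section \ref{forestii}.

\section{Open Problems}

For fixed distances on the sphere, our lower bound and Proposition \ref{cp} differ by a factor $\ln\ln F$.

\begin{problem}
Is the best rate of convergence of $F$-facet families of order $1/\ln F$, of order $\ln\ln F/\ln F$, or in between?
\end{problem}

In Theorem \ref{forest}, each query region is a polyhedron with few facets. Implementations often keep a priority queue of nodes with a global budget, so that the region of one node depends on the whole forest.

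\begin{problem}
Does Theorem \ref{forest} extend to priority search, with nodes ranked by the distance from the query to their cells?
\end{problem}

\section{Appendix}

\subsection{Proof of Lemma \ref{flat}}

Fix $t>0$. For $u\in\RR^d$, let $J=J(u)$ maximize $|P_Ju|^2-t^2|J|$, with ties broken in a fixed order. Comparison with the empty set gives $|P_Ju|^2\ge t^2|J|$. Put $u'=u-P_Ju$. For any $J'$, comparison with $J\cup J'$ gives
\[
|P_{J'}u'|^2\le|P_{J\cup J'}u'|^2=|P_{J\cup J'}u|^2-|P_Ju|^2\le t^2|J'|.
\]
Thus $u'\in\CC_t$. If $u\in\CC_{2t}$, it follows that $(u+u')/2\in\CC_{3t/2}$.

So the linear map $I-\frac12P_J$ sends $E_J=\{u\in\CC_{2t}:J(u)=J\}$ into $\CC_{3t/2}$. Its determinant is at least $2^{-|J|}$. On $E_J$ it decreases the squared norm by $\frac34|P_Ju|^2\ge\frac34t^2|J|$. Changing variables,
\[
\gamma(\CC_{3t/2})\ge2^{-|J|}e^{3t^2|J|/8}\gamma(E_J).
\]
Solve for $\gamma(E_J)$, sum over $J$, and take $t=2\lambda/3$. This gives
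\[
\gamma(\CC_{4\lambda/3})\le\big(1+2e^{-\lambda^2/6}\big)^F\gamma(\CC_\lambda).
\]
The sets $\CC_{(4/3)^i\lambda}$ increase to $\RR^d$, and $(16/9)^i\ge1+7i/9$. Iterating, for $\lambda\ge3$,
\[
\ln\frac1{\gamma(\CC_\lambda)}\le2F\sum_{i\ge0}e^{-(16/9)^i\lambda^2/6}\le\frac{2Fe^{-\lambda^2/6}}{1-e^{-7/6}}\le3Fe^{-\lambda^2/6}.\eqno\square
\]

\subsection{Proof of Lemma \ref{gradient}}

Translation and scaling do not change the facet normals, so we may assume $x=0$ and $\sigma=1$. Write $K=\{z:\ip{\nu_f}{z}\le b_f\text{ for all }f\}$. Let $\bar z$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $K$. Differentiating the Gaussian kernel gives
\[
V=-\ln\gamma(K),\qquad\nabla V=-\bar z,\qquad\nabla^2V=I-\Sigma\preceq I.
\]
The function $V$ is convex by Pr\'ekopa's theorem. By Jensen's inequality, $\gamma(K)e^{|\bar z|^2}\le\EE e^{\ip{\bar z}{Z}}=e^{|\bar z|^2/2}$, so $|\nabla V|^2\le2V$.

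\medskip\noindent\emph{Step 1: the gradient as a sum over facets.}
Let $w_f$ be the integral of the Gaussian density $\varphi$ over facet $f$, divided by $\gamma(K)$. Let $m_f=b_f-\ip{\nu_f}{\bar z}>0$ be the mean slack of that facet. The divergence theorem, applied to $\varphi$ and to $(z-\bar z)\varphi$, gives
\begin{equation}\label{div}
-\bar z=\sum_fw_f\nu_f,\qquad d-\operatorname{tr}\Sigma=\sum_fw_fm_f.
\end{equation}
With $\pi_f=w_fm_f$ and $v_f=\nu_f/m_f$, these identities read
\[
\nabla V=\sum_f\pi_fv_f,\qquad\Delta V=\sum_f\pi_f.
\]

\medskip\noindent\emph{Step 2: a few facets account for all long $v_f$.}
Start with $J=\emptyset$. While some $v_f$ is at distance more than $3$ from the span of the vectors already chosen, add $f$ to $J$. At the end, $|(I-P_J)v_f|\le3$ for all $f$. We claim that $|J|\le V$.

Put $\xi_f=(b_f-\ip{\nu_f}{Z})/m_f$ for $f\in J$. The covariance of the Gaussian vector $\xi$ is the Gram matrix of $(v_f)_{f\in J}$, whose determinant is at least $9^{|J|}$. So the density of $\xi$ is at most $(3\sqrt{2\pi})^{-|J|}\le e^{-2|J|}$. Conditioned on $Z\in K$, each $\xi_f$ is nonnegative with mean $1$. By Jensen's inequality,
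\[
\gamma(K)\,e^{-|J|}\le\EE\Big[\mathbf 1_K(Z)\,e^{-\sum_f\xi_f}\Big]\le e^{-2|J|}\int_{[0,\infty)^J}e^{-\sum_f\xi_f}\,d\xi=e^{-2|J|}.
\]
This proves the claim.

\medskip\noindent\emph{Step 3: sampling.}
Let $N_f$ be independent Poisson variables with means $\pi_f$, and put
\[
y=P_J\nabla V+\sum_fN_f\,(I-P_J)v_f,\qquad J'=J\cup\{f:N_f>0\}.
\]
Then $\EE y=\nabla V$ and $P_{J'}y=y$. Moreover,
\[
\EE|y|^2\le|\nabla V|^2+9\sum_f\pi_f\le9(V+\Delta V),\qquad\EE|J'|\le V+\Delta V.
\]
For $u\in\CC_\lambda$, Cauchy--Schwarz now gives
\[
\ip{u}{\nabla V}=\EE\ip{P_{J'}u}{y}\le\lambda\sqrt{\EE|J'|\;\EE|y|^2}\le3\lambda(V+\Delta V).\eqno\square
\]

\subsection{Proof of Lemma \ref{transport}}

Let $\Phi$ be the Brenier map from $\mu$ to $\gamma$ conditioned on $\CC$. It is the gradient of a convex function. Caffarelli's contraction theorem \cite{Caf00,Kol11} states that the Brenier map is Lipschitz if the negative log-density of the source has Hessian bounded above and the target has a log-concave density with respect to $\gamma$. Both conditions hold here. The change of variables formula gives, almost everywhere,
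\[
\ln\frac{d\mu}{d\gamma}(x)=\ln\frac1{\gamma(\CC)}+\frac{|x|^2-|\Phi(x)|^2}{2}+\ln\det\nabla\Phi(x).
\]
The second term is at most $-\ip{x}{\Phi(x)-x}$. The third is at most $\operatorname{div}(\Phi(x)-x)$, because $\nabla\Phi$ is positive semidefinite. Integration by parts gives
\[
\EE_\mu\operatorname{div}(\Phi(x)-x)=\EE_\mu\ip{x+\nabla U(x)}{\Phi(x)-x}.
\]
The two terms therefore have total expectation at most $\EE_\mu\ip{\nabla U(x)}{\Phi(x)-x}$. Since $\Phi(x)\in\CC$, the lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{logconvex}}

Write $S=S_\alpha(K)$ and $u=\ln S$, with primes denoting derivatives in $\alpha$. Since $\kappa''/\kappa'=-2/(1+\alpha)$, it suffices to show that $u''\ge-2u'/(1+\alpha)$ for $0<\alpha<1$. The endpoints follow by continuity.

Let $g(x)=\Pr[\sqrt\alpha\,x+\sqrt{1-\alpha}\,Z\in K]$. The Hermite expansion gives
\[
S=\EE_\gamma g^2,\qquad\alpha S'=\EE_\gamma|\nabla g|^2,\qquad\alpha^2S''=\EE_\gamma\|\nabla^2g\|^2,
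\]
where $\|\cdot\|$ is the Hilbert--Schmidt norm. Put $V=-\ln g$, $H=\nabla^2V$ and $\Gamma=|\nabla V|^2$. By Lemma \ref{gradient}, $0\preceq H\preceq\frac{\alpha}{1-\alpha}I$.

From now on, take expectations under the probability measure proportional to $g^2\gamma$. Put $M=\EE\ip{H\nabla V}{\nabla V}$, so that $M\le\frac\alpha{1-\alpha}\EE\Gamma$. Since $\nabla^2g/g=\nabla V\nabla V^{\mathsf T}-H$,
\[
\alpha u'=\EE\Gamma,\qquad\alpha^2u''=\operatorname{Var}\Gamma-2M+\EE\|H\|^2.
\]
Let $N=\ip{x+2\nabla V}{\nabla V}-\Delta V$. Integration by parts and the integrated Bochner formula give
\[
\EE N=0,\qquad\EE[N\Gamma]=\EE\ip{\nabla V}{\nabla\Gamma}=2M,\qquad\EE N^2=\EE\|H\|^2+\EE\Gamma+2M.
\]
Expand $\operatorname{Var}(\Gamma-\theta N)\ge0$ with $\theta=2\alpha/(1+\alpha)<1$. We obtain
\begin{align*}
\alpha^2u''&\ge(1-\theta^2)\,\EE\|H\|^2-2(1-\theta)^2M-\theta^2\,\EE\Gamma\\
&\ge-\Big(\frac{2\alpha(1-\theta)^2}{1-\alpha}+\theta^2\Big)\EE\Gamma
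=-\frac{2\alpha}{1+\alpha}\,\alpha u'.
\end{align*}
Dividing by $\alpha^2$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{transfer}

Put $t=\sqrt{(L+\ln d)/d}$. By taking $C$ large, we may assume that $t$ is below a small absolute constant. The singular values of a $d\times2$ Gaussian matrix $\mathcal G$ lie within $\sqrt2+v$ of $\sqrt d$, except with probability $2e^{-v^2/2}$ \cite{DS01}. So there is $\omega=1+\OO(t)$ such that both singular values of $\mathcal G/\sqrt d$ lie in $[\omega^{-1/2},\omega^{1/2}]$, except with probability $p_2/d$.

For unit vectors $x,y\in\RR^2$ at distance $r$, the pair $(X,Y)=(\mathcal Gx,\mathcal Gy)$ has correlation $1-r^2/2$. On the good event, both
\[
\frac{|X-Y|}{\sqrt d}\qquad\text{and}\qquad\Big|\frac X{|X|}-\frac Y{|Y|}\Big|
\]
lie in $[r/\omega,r\omega]$. For the second quantity, the upper bound holds because its square is at most $|X-Y|^2/(|X||Y|)$. The lower bound is the same estimate for the inverse of $\mathcal G$ on its range.

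On the sphere, let $\KK$ consist of the cones over the buckets of a random hash function. In $\RR^d$, let it consist of the buckets dilated by $\sqrt d$. In that case we first rescale space to make $R$ as small as we like. Sensitivity gives
\[
\psi(R/\omega)\le\ln(1/p_1)+1/d,\qquad\psi(cR\omega)\ge L-1/d.
\]
Put $R_1=R/\omega$ and $R_2=\min(cR\omega,\sqrt2)$. If $r=cR\omega>\sqrt2$, then $1<\kappa(r)\le1+\OO(t)$. Reverse hypercontractivity and Jensen's inequality give
\[
e^{-\psi(r)}\ge\EE\sum_K\gamma(K)^{1+\kappa(r)}\ge e^{-\kappa(r)\psi(\sqrt2)}.
\]
So in all cases $\psi(R_2)\ge(1-\OO(t))L\ge L/2$. We also have
\[
c\le\frac{R_2}{R_1}\le c\omega^2,\qquad
(1-\OO(t))\frac{\kappa(R)}{\kappa(cR)}\le\frac{\kappa(R_1)}{\kappa(R_2)}\le\frac{\kappa(R)}{\kappa(cR)}.
\]
Proposition \ref{gauss} now gives the theorem with $\kappa(R)/\kappa(cR)$ in place of $\rho_*$. On the sphere these are equal. In $\RR^d$, let $R\to0$. \hfill$\square$

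\subsection{Proof of Theorem \ref{upper}}

\emph{Part (i).} Use cross-polytope LSH with $T=\lfloor F/2\rfloor+1$. Its buckets have at most $2T-2$ facets. The collision probability at distance $r$ is $p(r)=2T\,S_\alpha(K)$, where $K=\{z\in\RR^T:z_1\ge|z_j|\text{ for all }j\}$. The outward normals $(-e_1\pm e_j)/\sqrt2$ have nonnegative inner products, so $p$ is nonincreasing by Slepian's inequality. Also $p(\sqrt2)=1/(2T)$.

By the first coordinate of the first identity in \eqref{div}, the Gaussian surface areas of the $2T$ cells sum to $\sqrt2\,\EE\max_j|Z_j|\le2\sqrt{\ln2T}$. Ledoux's inequality \cite{Led94} bounds $\gamma(K)-S_\alpha(K)$ by $\arccos(\alpha)/\sqrt{2\pi}$ times the Gaussian surface area of $K$. Hence $1-p(r)\le2r\sqrt{\ln2T}$ for $r\le\sqrt2$.

Put $r_0=1/(4\sqrt{\ln2T})$. For $r\le r_0$ we get $\ln(1/p(r))\le r/r_0$. For $r_0\le r\le\sqrt2$, Lemma \ref{logconvex} and $p(0)=1$ give $\ln(1/p(r))\le\kappa(r)/\kappa(r_0)\le2r^2/r_0^2$. Take $r=\sqrt2/c$ and divide by $\ln2T$.

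\medskip\noindent\emph{Part (ii).} We project and round to a lattice, as in \cite{AI06,CDGG18}. Let $k=\Theta(\ln F)$ be the largest integer with $2(2^k-1)\le F$. There is a lattice in $\RR^k$ with packing radius $1$ and covering radius at most $3$ \cite{Rog50}. By Minkowski's bound, its Voronoi cell $\mathcal V$ has at most $2(2^k-1)$ facets. The diameter of $\mathcal V$ is at most $6$. Since $\mathcal V$ contains the unit ball, its surface area is at most $k\operatorname{vol}\mathcal V$.

Hash $x$ to the lattice point nearest to $\mathcal Gx/w+b$. Here $\mathcal G$ is a $k\times d$ Gaussian matrix, $b$ is uniform in $\mathcal V$, and $w=cR\sqrt k/30$. The collision probability is
\[
p(r)=\EE\operatorname{vol}\big(\mathcal V\cap(\mathcal V+rZ/w)\big)\big/\operatorname{vol}\mathcal V.
\]
Summing the volumes swept by the facets gives $1-p(r)\le kr/w$. By Plancherel's theorem, $p(r)=\EE e^{-r^2\xi}$ for some random variable $\xi\ge0$. So $p$ is nonincreasing, and $p(r)\ge p(r_0)^{r^2/r_0^2}$ for $r\ge r_0$. Taking $r_0=w/(2k)$,
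\[
\ln\frac1{p(R)}\le\frac R{r_0}+\frac{R^2}{r_0^2}=\frac{60\sqrt k}{c}+\frac{3600k}{c^2}.
\]
Finally, $p(cR)\le\Pr[|Z|^2\le k/25]\le e^{-k}$. Dividing by $k$ gives the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{forest} Part (ii)}\label{forestii}

Here $\rho_*=1/(2c^2-1)=(1-\alpha)/(1+\alpha)$. Put $g_K(x)=\Pr[\alpha x+\sqrt{1-\alpha^2}Z\in K]$. The success probability of a tree is the average of $g_K(x_i)$ over $i$, where $K$ is the leaf cell containing $x_i$. Let $w$ range over the powers of $2$ in $[1/n,1]$.

\medskip\noindent\emph{Step 1: uniform convergence.}
We claim that with probability $1-o(1)$, for all intersections $K$ of at most $F$ half-spaces and all $w$,
\begin{align}
\#\{i:x_i\in K,\ g_K(x_i)\ge w\}&\le2n\,\gamma\big(K\cap\{g_K\ge w/4\}\big)+n^{o(1)},\label{vc1}\\
\#\{i:x_i\in K\}&\ge n\gamma(K)/2-n^{o(1)}.\label{vc2}
\end{align}
Truncate the offsets of the half-spaces to $[-n^2,n^2]$, and round offsets and unit normals to precision $n^{-5}$. This replaces $K$ by one of $n^{\OO(dF)}$ polyhedra $K'$, with $|g_K-g_{K'}|\le n^{-2}$ on the ball of radius $n$. That ball contains all the data with probability $1-o(1)$.

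The sets $K$ and $K\cap\{|x|\le n,\ g_{K'}\ge w/2\}$ cut out $n^{\OO(dF)}$ subsets of any $2n$ points. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL05} then show that, with probability $1-o(1)$, each such set $E$ contains between $n\gamma(E)/2-\OO(dF\ln n)$ and $2n\gamma(E)+\OO(dF\ln n)$ data points. The claim follows.

\medskip\noindent\emph{Step 2: the choice of frontier.}
Define the constants
\[
B=800\sqrt{\ln(e+A)},\quad\epsilon_0=\frac{1-\rho_*}{2B(c+2B)},\quad\xi=\frac{\epsilon_0}4,\quad\eta=\frac\alpha2\min(\xi,1-\alpha).
\]
Fix a tree with work $W\ge1$ and a value $w=n^{-b}$. Let $N_w$ count the data points whose leaf cell satisfies $g_K(x_i)\ge w$. Take the frontier of Section \ref{foresti} for
\[
m=n^{-\theta^2},\qquad\theta=\sqrt{1-\eta-\max(\rho_*-b,0)}.
\]
Then $\alpha<\theta<1$, since $1-\rho_*\ge\alpha$ and $\eta<\alpha(1-\alpha)$. Also $w/(mn)\le n^{-\rho_*-\eta}$. The frontier has at most $n^{o(1)}/m$ cells, and $g_K$ increases with $K$. So \eqref{vc1} gives
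\begin{equation}\label{level}
\frac{wN_w}{n}\le2w\sum_K\gamma\big(K\cap\{g_K\ge w/4\}\big)+n^{-\rho_*-\eta+o(1)},
\end{equation}
where $K$ runs over the frontier cells. Since $S_\alpha(K)=\int_Kg_K\,d\gamma$, Markov's inequality shows that each cell contributes at most $8S_\alpha(K)$.

\medskip\noindent\emph{Step 3: heavy leaves.}
These have $\gamma(K)>n^{-1+\eta}$. By \eqref{vc2}, their squared measures sum to at most $4W/n$. By \eqref{hyper},
\[
S_\alpha(K)\le\gamma(K)^{1+\rho_*}\le\gamma(K)^2\,n^{(1-\eta)(1-\rho_*)}.
\]
So the heavy leaves contribute at most $32Wn^{-\rho_*-\eta(1-\rho_*)}$ to \eqref{level}.

\medskip\noindent\emph{Step 4: light cells when $b\ge\rho_*-\xi$.}
Now $\theta^2\ge1-\epsilon_0/2\ge1/2$, and the packing of light cells has $\psi(\sqrt2)\ge\theta^2\ln n$. Apply Proposition \ref{gauss} with $L=\ln n$, $R_1=\sqrt2/c$ and $R_2=\sqrt2$. It gives
\[
\sum_{K\text{ light}}S_\alpha(K)\le n^{-\theta^2(\rho_*+\epsilon_0)}\le n^{-\rho_*-\epsilon_0/2}.
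\]

\medskip\noindent\emph{Step 5: light cells when $b<\rho_*-\xi$.}
We claim that $\gamma\{g_K\ge w/4\}<1/n$ for every light $K$, once $n$ is large. Otherwise, apply \eqref{hyper} to a subset $E$ of this level set with measure $1/n$. This gives $w/4\le n^{-(\theta-\alpha)^2/(1-\alpha^2)}$. The function $x\mapsto(\sqrt x-\alpha)^2/(1-\alpha^2)$ is convex, with value $\rho_*$ and slope $1/(1+\alpha)$ at $x=1$. Hence
\[
\frac{(\theta-\alpha)^2}{1-\alpha^2}\ge\rho_*-\frac{\eta+\rho_*-b}{1+\alpha}\ge b+\frac{\alpha\xi-\eta}{1+\alpha}\ge b+\frac{\alpha\xi}{4}.
\]
This contradicts $w=n^{-b}$ for large $n$, and the claim follows. So the light cells contribute at most $n^{o(1)}w/(mn)\le n^{-\rho_*-\eta+o(1)}$ to \eqref{level}.

\medskip
In every case $wN_w/n\le Wn^{-\rho_*-\eta(1-\rho_*)+o(1)}$. The tree succeeds with probability at most $2/n+2\sum_wwN_w/n$, and there are $\OO(\ln n)$ values of $w$. Summing over the trees of the forest proves part (ii) with $\epsilon=\eta(1-\rho_*)/2$. \hfill$\square$

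\end{document}
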